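# Minimizing the value-at-risk of the weighted sum of completion times under independent processing times

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the single machine problem of choosing a job sequence that minimizes the value-at-risk of the weighted sum of completion times. The processing times are independent and have arbitrary finitely supported distributions. The risk level $\delta$ is part of the input and may be exponentially small. For every fixed $\varepsilon>0$, we find in polynomial time a sequence whose cost exceeds $1+\varepsilon$ times the optimum with probability at most $(1+\varepsilon)\delta$. Without the slack in $\delta$, every ratio below $3/2$ is $\mathcal{NP}$-hard, and we achieve the ratio $2+\varepsilon$ for $\delta\le 1/2$. The main tool replaces a probabilistic constraint on a sum of independent non-negative variables by polynomially many systems, each with a constant number of linear inequalities, at the price of a relative error in the threshold and in the probability. It also gives an approximation scheme for the conditional value-at-risk when $\delta\le1/2$. The value-at-risk algorithms extend to shortest paths and spanning trees, where the ratio 2 is tight.

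*Keywords:* Scheduling, value-at-risk, probabilistic constraints, approximation schemes.

## 1 Introduction

Consider a set $\mathcal J=\{1,\dots,n\}$ of jobs with positive integer weights $w_j$ and processing times $p_j\ge0$, to be run on one machine. A schedule is a permutation $\sigma$, where $\sigma(j)$ is the position of job $j$. Its cost is

$$f(\sigma)=\sum_{j\in\mathcal J}w_jC_j(\sigma,p)=\sum_{j\in\mathcal J}y_j(\sigma)\,p_j,\qquad\text{where } y_j(\sigma)=\sum_{i:\ \sigma(i)\ge\sigma(j)}w_i .$$

Smith's rule [20] minimizes $f$ when $p$ is known. When $p$ is random and $\sigma$ must be fixed in advance, a planner often wants the smallest cost that can be promised with probability $1-\delta$. This is the problem

$$\mathrm{OPT}_\delta=\min_\sigma \mathrm{VaR}_\delta(\sigma),\qquad \mathrm{VaR}_\delta(\sigma)=\min\{t:\Pr(f(\sigma)>t)\le\delta\},\tag{1}$$

which we denote by $1||\mathrm{VaR}_\delta(\sum_j w_jC_j)$. Throughout, the $p_j$ are independent. Except in Theorem 5.4, each is given by a finite list of rational values and probabilities. The rational number $\delta\in(0,1)$ is part of the input.

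Our starting point is the work of Alès, Nguyen and Poss [1]. They solve the robust counterparts of the scheduling problem for budgeted and ellipsoidal uncertainty sets, calibrated with the bounds of [2,3] so that both give upper bounds on a value-at-risk. Their experiments compare these two bounds with each other. This leaves open how closely the value-at-risk itself can be approached. Daniels and Carrillo [6] treat an unweighted variant through a normal approximation. Kasperski and Zieliński [13] study risk criteria when the joint distribution is an explicit list of scenarios. For independent processing times, that list is exponentially long.

More is known for knapsack and path problems. Approximation schemes exist for special families, such as Poisson, exponential and normal variables [8,9,18]. For scaled Bernoulli variables, there are constant-factor algorithms and a quasi-polynomial scheme with relaxed constraints [14,8]. For general distributions, Bhalgat, Goel and Khanna [4] handle the knapsack problem with a constant overflow probability. Li and Yuan [16] handle problems whose exact version is solvable in pseudo-polynomial time, with an *additive* error $\varepsilon$ in the probability. The schemes of De [7] respect the capacity exactly, and their error in the probability is also additive. Such guarantees are informative only for $\varepsilon<\delta$, and the running times are exponential in $1/\varepsilon$. A relative error is known to be achievable for evaluating one given sum [15].

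We show that a relative error is also achievable for optimization. Our results are as follows, where $\varepsilon>0$ is fixed and all algorithms are deterministic and run in polynomial time.

- For every $\delta$, we find $\sigma$ with $\Pr(f(\sigma)>(1+\varepsilon)\mathrm{OPT}_\delta)\le(1+\varepsilon)\delta$ (Theorem 5.1).
- If the level $\delta$ must be met exactly, every ratio below $3/2$ is $\mathcal{NP}$-hard (Theorem 2.1). For $\delta\le1/2$, we achieve $2+\varepsilon$ (Theorem 5.3).
- For $\delta\le 1/2$, we achieve $1+\varepsilon$ with no slack in $\delta$ in two cases. The first is the value-at-risk under a regularity condition on the densities, which holds for instance for log-concave ones (Theorem 5.4). The second is the conditional value-at-risk (Theorem 5.5).
- The first guarantee also holds for shortest paths, spanning trees and knapsacks. For paths and trees with $\delta\le1/2$, the best ratio without slack in $\delta$ is 2, up to $\varepsilon$, unless $\mathcal P=\mathcal{NP}$ (Theorem 6.1).

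To our knowledge, these are the first approximation schemes for any of these problems that cover arbitrary independent distributions at every risk level.

Section 2 contains the hardness proof. Section 3 turns a probabilistic constraint into linear inequalities, and Section 4 solves the resulting scheduling problem. Section 5 derives the algorithms, and Section 6 treats the other combinatorial problems.

## 2 Complexity of $1||\mathrm{VaR}_\delta(\sum_j w_jC_j)$

**Theorem 2.1** *Fix a rational $\delta\in(0,1)$ and a ratio $c<3/2$. Approximating Problem (1) within $c$ is $\mathcal{NP}$-hard, even if each $p_j$ takes two values.*

**Proof.** Take an instance of Partition: positive integers $s_1,\dots,s_m\le B$ with sum $2B$, where $B$ is an integer. Let $r_i=Bs_i-s_i^2/2$ and $\Phi_0=\sum_ir_i-B^2/2$. For $I\subseteq\{1,\dots,m\}$, define

$$\Phi(I)=\sum_{i,i'\in I,\ i<i'}s_is_{i'}+\sum_{i\notin I}r_i=\Phi_0+\frac12\Big(\sum_{i\in I}s_i-B\Big)^2 .$$

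Since $B^2\le\sum_i r_i\le2B^2$, we have $\Phi_0>0$ and $\Phi_0+\frac12\le2B^2$. Set $\kappa=\delta/(100B^3)$ and $\delta_0=\kappa^2(\Phi_0+\frac14)<\delta$. Choose an integer $Q\ge2$ such that $\xi=1+3/(Q-1)$ satisfies $4c\xi<6$.

We create the following jobs. Each has processing time 0 unless it is *active*.

- Light job $i$ has weight $Q^i$. It is active with probability $\kappa s_i$, and then takes time $Q^{-i}$.
- Heavy job $i$ has weight $2Q^i$. It is active with probability $\kappa^2r_i$, and then takes time $2Q^{-i}$.
- One extra job has weight 1. It is active with probability $1-\frac{1-\delta}{1-\delta_0}$, and then takes time 6.

For $t<6$, we have $\Pr(f(\sigma)>t)\le\delta$ if and only if the same probability, conditioned on the extra job being inactive, is at most $\delta_0$. We condition on this event from now on. The activation probabilities of the other jobs sum to at most $4B\kappa$.

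Suppose that $I$ solves Partition. Schedule the pairs by decreasing $i$, followed by the extra job. Within pair $i$, put the light job first if and only if $i\in I$. The jobs after pair $i$ weigh at most $3Q^i/(Q-1)$. Hence an active light job contributes at most $3\xi$ to the cost if $i\in I$, and at most $\xi$ otherwise. An active heavy job with $i\in I$ contributes at most $4\xi$. The cost can therefore exceed $4\xi$ only if the active jobs include two light jobs of $I$, a heavy job outside $I$, three light jobs, or a heavy job together with another job. This has probability at most

$$\kappa^2\Phi_0+(2B\kappa)^3+2B^2\kappa^2\cdot4B\kappa\le\delta_0 .$$

So $\mathrm{OPT}_\delta\le4\xi$.

Conversely, take any $\sigma$, and let $I$ be the set of pairs whose light job precedes its heavy job. The cost is at least 6 if the active jobs are exactly two light jobs of $I$, or exactly one heavy job outside $I$. If $I$ does not solve Partition, these outcomes have total probability at least

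$$\kappa^2(\Phi_0+\tfrac12)(1-4B\kappa)>\delta_0,$$

so $\mathrm{VaR}_\delta(\sigma)\ge6$. Thus a $c$-approximate schedule reveals a solution of Partition whenever one exists. □

## 3 Linear formulations of a probabilistic constraint

This section does not involve scheduling. There are $n$ items, each with a finite set of *options*. Option $o$ of item $j$ carries a finitely supported random variable $X_{jo}\ge0$, and variables of different items are independent. An *assignment* $a$ picks an option $a_j$ for each item. We write $S_a=\sum_jX_{ja_j}$.

A *cost function* $c$ gives a rational cost $c_{jo}\ge0$ to each option, and $c(a)=\sum_jc_{ja_j}$. A *budget system* of size $K$ consists of cost functions $c^1,\dots,c^K$ and budgets $B_1,\dots,B_K$. An assignment *satisfies* it if $c^q(a)\le B_q$ for all $q$, and *$\gamma$-satisfies* it if $c^q(a)\le(1+\gamma)B_q$ for all $q$.

**Theorem 3.1** *For every fixed $\varepsilon>0$, there are constants $K$ and $\gamma>0$ and a polynomial-time algorithm that outputs a list of budget systems of size $K$ with the following property. Every assignment $a^*$ satisfies some system in the list such that*

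$$\Pr(S_a>1+\varepsilon)\le(1+\varepsilon)\Pr(S_{a^*}>1)$$

*for all assignments $a$ that $\gamma$-satisfy this system. Options with $X_{jo}\equiv0$ have zero cost in all systems.*

Splitting the variables into small and large values and approximating the large ones by a Poisson process follows [4,16]. Controlling tails by exponential moments is classical [14,17]. The new point is that, once a constant number of options are fixed, both steps lose only a relative error, however rare the event is.

**Notation** We prove the theorem with $7\varepsilon$ in place of $\varepsilon$, assuming that $1/\varepsilon\ge10$ is an integer. Replacing $X_{jo}$ by $\min(X_{jo},2)$ changes neither probability, so we assume $X_{jo}\le2$. Set

$$A=4\varepsilon^{-5},\qquad R=2A^4/\varepsilon,\qquad x=1+2\varepsilon .$$

Choose a rational $\gamma>0$ such that $\rho=(1+\gamma)^3$ satisfies $\rho^A\le1+\varepsilon$. In particular, $\rho\le1+\varepsilon/2$.

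Let $V$ be the set of multiples of $\varepsilon^5$ in $(\varepsilon^4,2]$, so that $|V|\le A/2$. Let $V^+=\{v\in V:v>\varepsilon^3\}$. A number has *class* $v$ if it lies in $(v-\varepsilon^5,v]$. An option is *ordinary* if $\Pr(X_{jo}\le\varepsilon^3)\ge1/2$. For an ordinary option, let $Z_{jo}$ have the law of $X_{jo}$ conditioned on $X_{jo}\le\varepsilon^3$, and let

$$\theta_{jo}(v)=\frac{\Pr(X_{jo}\text{ has class }v)}{\Pr(X_{jo}\le\varepsilon^3)},\qquad v\in V.$$

With $\theta_{jo}^+=\sum_{v\in V^+}\theta_{jo}(v)$, we have

$$e^{-\theta_{jo}^+}\le\frac1{1+\theta_{jo}^+}=\Pr(X_{jo}\le\varepsilon^3).\tag{2}$$

Fix $a^*$. We omit the index $o$ when $o=a_j^*$. If $\Pr(S_{a^*}\le1)<\varepsilon$, the required inequality holds for every $a$, and a system with zero costs will do. So assume $\Pr(S_{a^*}\le1)\ge\varepsilon$. Let $N$ be the number of items with $X_j>\varepsilon^4$. Then

$$\varepsilon\le\Pr(N\le\varepsilon^{-4})\le2^{\varepsilon^{-4}}\,\mathbb E\,2^{-N}\le\exp(\varepsilon^{-4}-\mathbb EN/2),$$

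which gives $\mathbb EN\le A/2$.

For $v\in V$, let $G_v$ consist of the $R$ items whose variables $X_j$ are most likely to have class $v$, or of all items if $n<R$. Let $G=\bigcup_vG_v$, and let $U$ be the set of remaining items. Define

$$\tau_v=\max_{j\in U}\Pr(X_j\text{ has class }v),\qquad\Theta_v=\sum_{j\in U}\theta_j(v),$$

with $\tau_v=0$ if $U$ is empty. Then $\tau_v\le \mathbb EN/R\le A/(2R)$. Hence $\Pr(X_j>\varepsilon^3)\le A^2/(4R)\le1/2$ for $j\in U$. So these options are ordinary, $\Theta_v$ is well defined, and

$$\theta_j(v)\le2\tau_v\quad(j\in U),\qquad\Theta_v\le A.\tag{3}$$

Let $Z^*=\sum_{j\in U}Z_j$, with independent terms, and let $z_{\max}$ be its largest value. Put $\Lambda(\lambda)=\ln\mathbb Ee^{\lambda Z^*}$ and $m(\lambda)=\Lambda'(\lambda)$. Let $D$ be the product of the denominators of all input probabilities, and let $\bar\lambda=1+\lceil(\log_2 D)/\varepsilon\rceil$. Since $\Lambda$ is convex and $\Pr(Z^*=z_{\max})\ge1/D$,

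$$m(\bar\lambda)\ge\Lambda(\bar\lambda)/\bar\lambda\ge z_{\max}-\varepsilon.\tag{4}$$

For each grid point $z\in\{0,\varepsilon,2\varepsilon,\dots,x\}$, let $\lambda_z$ be the least integer in $[0,\bar\lambda]$ with $m(\lambda_z)\ge z+\varepsilon$, if there is one.

**The budget system** We use three families of cost functions. They are defined on the ordinary options of the items of $U$ and vanish elsewhere:

$$\theta_{jo}(v)\ \text{ for } v\in V^+,\qquad\ln\mathbb Ee^{\lambda_zZ_{jo}}\ \text{ for each }\lambda_z,\qquad\max Z_{jo}.\tag{5}$$

We round these costs up to rationals, by a factor of at most $1+\gamma$. This takes polynomial time, because $\lambda_z$ is polynomially bounded and a non-zero logarithm in (5) is at least $\mathbb EZ_{jo}$. Each budget is the rounded cost of $a^*$, further rounded up to a power of $1+\gamma$ unless it is zero.

One more cost function, with budget 0, forbids some options. For $j\in U$, it forbids the options that are not ordinary. For $j\in G$, it forbids all options except $a^*_j$ and those with $X_{jo}\equiv0$.

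This system has $O(\varepsilon^{-5})$ inequalities, and $a^*$ satisfies it. It is determined by $G$, the options of $a^*$ on $G$, the $\lambda_z$ and the budgets. These are constantly many parameters, each with polynomially many possible values, and the algorithm lists all combinations.

Now let $a$ be an assignment that $\gamma$-satisfies this system. It uses no forbidden option, and each function in (5) has total at most $\rho$ times its total on $a^*$. Let $Z=\sum_{j\in U}Z_{ja_j}$, with independent terms.

**Lemma 3.2** *For every real $z\le x$, we have $(1-2\varepsilon)\Pr(Z>z+5\varepsilon)\le\Pr(Z^*>z)$.*

**Proof.** The claim is trivial for $z<0$. By rounding $z$ up, it suffices to prove it for grid points $z$, with $4\varepsilon$ in place of $5\varepsilon$.

Consider the tilted measure with density $e^{\lambda Z^*-\Lambda(\lambda)}$. Under it, the $Z_j$ are still independent and lie in $[0,\varepsilon^3]$. So $Z^*$ has mean $m(\lambda)$ and variance $m'(\lambda)\le\varepsilon^3m(\lambda)$.

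If $\lambda_z$ does not exist, then $z_{\max}<z+2\varepsilon$ by (4). Hence $Z\le\rho z_{\max}\le z+4\varepsilon$ always.

If $\lambda_z=0$, then $m(0)\ge z+\varepsilon$, and Chebyshev's inequality gives

$$\Pr(Z^*\le z)\le\frac{\varepsilon^3m(0)}{(m(0)-z)^2}\le\varepsilon(z+\varepsilon)\le2\varepsilon .$$

If $\lambda=\lambda_z>0$, then $z+\varepsilon\le m(\lambda)\le e^{\varepsilon^3}m(\lambda-1)\le z+2\varepsilon\le2$. By Chebyshev's inequality, the event $|Z^*-m(\lambda)|<\varepsilon$ has tilted probability at least $1-2\varepsilon$. Therefore

$$\Pr(Z^*>z)\ge(1-2\varepsilon)\,e^{\Lambda(\lambda)-\lambda(z+3\varepsilon)}.$$

On the other hand, $\Lambda(\lambda)\le\lambda m(\lambda)\le2\lambda$, so Markov's inequality gives

$$\Pr(Z>z+4\varepsilon)\le e^{\rho\Lambda(\lambda)-\lambda(z+4\varepsilon)}\le e^{\Lambda(\lambda)-\lambda(z+3\varepsilon)}.\qquad\square$$

**A Poisson model of $a^*$** For $g\in G$, let $\tilde X_g=X_g$ if $X_g\le\varepsilon^4$, and let $\tilde X_g=v+\varepsilon^5$ if $X_g$ has class $v\in V$. Then $X_g\le\tilde X_g\le(1+2\varepsilon)X_g$. Let $T=\sum_{g\in G}\tilde X_g$. For $j\in U$ and $v\in V^+$, give item $j$ a Poisson number $N_{jv}$ of *points* of value $v$, with mean $\theta_j(v)$. With all terms independent, set

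$$M=T+Z^*+\sum_{j\in U}\sum_{v\in V^+}vN_{jv},\qquad F(z)=\Pr(M>z).$$

In $M$, one item can contribute several values at once. The next lemma shows that this accounts for only a small fraction of the tail.

**Lemma 3.3** $(1-\varepsilon)F(x)\le\Pr(S_{a^*}>1)$.

**Proof.** We first show that

$$\tau_vF(z-v)\le\frac{2A}RF(z)\qquad\text{for all } v\in V \text{ and } z\le2.\tag{6}$$

We may assume $U\ne\emptyset$, so that $|G_v|=R$. For $g\in G_v$, consider the event

$$E_g=\{M-\tilde X_g\le z<M-\tilde X_g+v+\varepsilon^5\},$$

which is independent of $X_g$. If $z-v<M\le z$, then at most $2\varepsilon^{-5}\le R/2$ items $g\in G_v$ have $\tilde X_g>\varepsilon^5$, and $E_g$ holds for all the others. By the choice of $G_v$,

$$\frac R2\,\tau_v\Pr(z-v<M\le z)\le\sum_{g\in G_v}\tau_v\Pr(E_g)\le\sum_{g\in G_v}\Pr(E_g\text{ holds and }X_g\text{ has class }v).$$

Each event in the last sum implies $M>z$. It also implies that at most $2\varepsilon^{-4}+1\le A/2$ items of $G$ have class $v$. So the sum is at most $\frac A2F(z)$, and $\tau_v\Pr(z-v<M\le z)\le\frac ARF(z)$. Adding $\tau_vF(z)\le\frac ARF(z)$ gives (6).

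Next we show that

$$\Theta_uF(x-u)\le2AF(x)\qquad\text{for all } u\in V^+.\tag{7}$$

A Poisson variable $Y$ with mean $\mu$ satisfies $\mu\,\mathbb E\,h(Y+1)=\mathbb E[Yh(Y)]$ for bounded $h$. Applying this to $N_u=\sum_jN_{ju}$ gives

$$\Theta_u\Pr(M\le x<M+u)=\mathbb E\big[N_u\mathbf 1\{M-u\le x<M\}\big]\le AF(x),$$

because $M-u\le x$ forces $N_u\le2\varepsilon^{-3}+1$. Adding $\Theta_uF(x)\le AF(x)$ gives (7).

Say that $j\in U$ *collides* if it has at least two points, or if it has a point and $Z_j>\varepsilon^4$. The same Poisson identity gives

$$\Pr(M>x\text{ and }j\text{ collides})\le\sum_{u\in V^+}\sum_{v\in V}\theta_j(u)\theta_j(v)F(x-u-v).$$

Here the terms with $v\in V^+$ count ordered pairs of distinct points of $j$. The terms with $v\notin V^+$ cover the case where $Z_j$ has class $v$, which has probability $\theta_j(v)$ and implies $M\le (M-Z_j)+v$. Summing over $j$ and using (3), (6) and (7), we obtain

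$$\Pr(M>x\text{ and some item collides})\le|V|^2\cdot2\cdot\frac{2A}R\cdot2A\,F(x)\le\varepsilon F(x).$$

Finally, an item $j\in U$ that does not collide is in one of two situations.

- It has no point and $Z_j=s$ for some $s$. By (2), this has probability at most $\Pr(X_j=s)$. The item contributes $s$ to $M$.
- It has exactly one point, of value $v$, and $Z_j\le\varepsilon^4$. By (2), this has probability at most $\Pr(X_j\text{ has class }v)$. The item contributes at most $v+\varepsilon^4$, which is at most $1+2\varepsilon$ times any number of class $v$.

Multiplying these bounds over the items gives

$$\Pr(M>x\text{ and no item collides})\le\Pr\big((1+2\varepsilon)S_{a^*}>x\big)=\Pr(S_{a^*}>1).\qquad\square$$

**Proof of Theorem 3.1.** Take $j\in U$ and $o=a_j$. Draw Poisson numbers of points with means $\theta_{jo}(v)$, $v\in V^+$, and select one of the points uniformly at random if there are any. By (2), a point of value $v$ is selected with probability at least $\theta_{jo}(v)/(1+\theta^+_{jo})$. This is the probability that $X_{jo}$ has class $v$. So $X_{jo}$ is stochastically dominated by the total value of these points plus an independent copy of $Z_{jo}$.

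It follows that $S_a$ is stochastically dominated by the independent sum $T+Z+\Pi$, where $\Pi$ is the total value of Poisson points with means $\rho\Theta_v$, $v\in V^+$. Conditioning on $T+\Pi$ and applying Lemma 3.2, we get

$$(1-2\varepsilon)\Pr(S_a>1+7\varepsilon)\le\Pr(T+Z^*+\Pi>x).$$

Keeping each point of $\Pi$ independently with probability $1/\rho$ turns $T+Z^*+\Pi$ into a copy of $M$. When the sum exceeds $x$, some set of at most $A$ points suffices to keep it above $x$. This set survives with probability at least $\rho^{-A}$. So the right-hand side is at most $(1+\varepsilon)F(x)$, and Lemma 3.3 gives

$$\Pr(S_a>1+7\varepsilon)\le\frac{1+\varepsilon}{(1-\varepsilon)(1-2\varepsilon)}\Pr(S_{a^*}>1)\le(1+7\varepsilon)\Pr(S_{a^*}>1).\qquad\square$$

## 4 Scheduling under a budget system

Let $1/\varepsilon\ge10$ be an integer, $\beta=1+\varepsilon$, $W=\sum_jw_j$ and $k_j=\lceil\log_\beta w_j\rceil$. The options of job $j$ are the integer *levels* $k$ with $k_j\le k\le\lceil\log_\beta W\rceil$. A schedule $\sigma$ induces the assignment $a^\sigma_j=\lceil\log_\beta y_j(\sigma)\rceil$.

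**Lemma 4.1** *Fix $\varepsilon$, $K\ge1$ and $\gamma\in(0,1]$. Suppose we are given a budget system of size $K$ and a further cost function $c^0$. If $a^{\sigma^*}$ satisfies the system for some schedule $\sigma^*$, then we can find in polynomial time an assignment $a$ and a schedule $\sigma$ such that*

- *$a$ $\gamma$-satisfies the system;*
- *$c^0(a)\le c^0(a^{\sigma^*})$ for every such $\sigma^*$;*
- *$y_j(\sigma)\le(1+11\varepsilon)\beta^{a_j}$ for all $j$.*

Reading the schedule backwards, $y_j$ is a completion time for the processing times $w_j$. The lemma thus extends the speed augmentation result of Höhn, Mestre and Wiese [12] to several cost functions. The rounding draws on [19] and [10].

**Proof.** Let $\tilde w_j=\beta^{k_j}$ and $a^*=a^{\sigma^*}$. The jobs with $a^*_j\le k$ have total weight at most $\beta^k$, as one sees from the first of them in $\sigma^*$. Their rounded weights therefore sum to at most $\beta^{k+1}$. Conversely, if

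$$\sum_{j:\ a_j\le k}\tilde w_j\le(1+11\varepsilon)\beta^k\qquad\text{for all }k,\tag{8}$$

then ordering the jobs by non-increasing $a_j$ gives the required schedule.

*Blocks and profiles.* Let $H=\lceil\log_\beta(n/\varepsilon^2)\rceil=O(\log n)$. Option $k$ of job $j$ is *remote* if $k\ge k_j+H$. Remote options contribute at most $\varepsilon^2\beta^k$ to (8).

Block $g$ consists of the jobs with $gH\le k_j<(g+1)H$. Its *load* at level $k$ is the rounded weight of its jobs that use $k$ as a non-remote option. This load vanishes unless $gH\le k<(g+2)H$. A *profile* for block $g$ gives, for each of these $2H$ levels, a multiple $\ell_{gk}$ of $\varepsilon^2\beta^k$ in $[0,2\beta^k]$. Each block has polynomially many profiles. A sequence of profiles, one per block, is *admissible* if

$$\sum_{k-H<k'\le k}\ \sum_g\ell_{gk'}\le(1+4\varepsilon)\beta^k\qquad\text{for all }k.\tag{9}$$

Each level belongs to at most two profiles, and $\sum_{k'\le k}\beta^{k'}\le1.1\beta^k/\varepsilon$. Hence rounding up the loads of $a^*$ gives an admissible sequence.

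Conversely, suppose that each load of $a$ at each level $k$ exceeds an admissible sequence by at most $\varepsilon^2\beta^k$. Then (8) holds. Indeed, beyond (9), the profile entries at levels up to $k-H$ add at most $4.4\varepsilon\beta^k$, the excesses add at most $2.2\varepsilon\beta^k$, and the remote options add at most $0.1\varepsilon\beta^k$.

*One block.* Let $\gamma'=\gamma/3$. Fix a block, a profile $\ell$ and budgets $b_1,\dots,b_K$. Suppose that some assignment $\hat a$ of the block respects the profile and the budgets. We find one with loads at most $\ell_k+\varepsilon^2\beta^k$, costs at most $(1+\gamma')b_q$, and $c^0$-cost at most $c^0(\hat a)$.

Let $h=\lceil\log_\beta(6K/\varepsilon^2)\rceil$ and $R'=\lceil3K(h+1)/\gamma'\rceil$. A non-remote option is *large* if $k<k_j+h$, and *small* otherwise. A small option has $\tilde w_j\le\varepsilon^2\beta^k/(6K)$. *Group* $i$ consists of the jobs with $k_j=i$.

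We enumerate the numbers $n_{ik}\le2\beta^h$ of jobs of group $i$ that use the large option $k$ in $\hat a$. There are at most $Hh$ such numbers, and so polynomially many choices. For each $q$, we also enumerate the $R'$ most expensive options used by $\hat a$, or all of them if there are fewer, and fix them. For the jobs that are not fixed, we delete every option with $c^q_{jk}>b_q/R'$ for some $q\ge1$. For the correct choice, $\hat a$ is feasible for the linear program

$$
\begin{aligned}
\underset{x\ge0}{\text{minimize}}\quad&\sum_{j,k}c^0_{jk}x_{jk}\\
\text{s.t.}\quad&\sum_kx_{jk}=1&&\text{for each job }j&&(10)\\
&\sum_{j:\ k_j=i}x_{jk}=n_{ik}&&\text{for each group $i$ and large option $k$}&&(11)\\
&\sum_{j:\ k\text{ small for }j}\tilde w_jx_{jk}\le\ell_k-\sum_in_{ik}\beta^i&&\text{for each level }k\text{ of the profile}&&(12)\\
&\sum_{j,k}c^q_{jk}x_{jk}\le b_q&&q=1,\dots,K.&&(13)
\end{aligned}
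$$

We compute an optimal vertex and fix its integer variables. If some constraint (12) contains at most two fractional variables, we delete it and repeat. Consider the last vertex. Let $s$ be the number of remaining constraints (12), and let $\phi$ be the number of fractional variables of options that are not large. Then $\phi\ge3s$.

Let $d_i$ be the dimension of the solution space of the homogeneous equations (10)–(11) on the fractional variables of group $i$. At a vertex, $\sum_id_i\le s+K$. An equation that contains a fractional variable contains at least two. Variables of large options occur in two equations, and all others occur in one. Counting variables and equations gives $\sum_id_i\ge\phi/2$. Hence

$$s\le2K,\qquad\sum_id_i\le3K,\qquad\phi\le6K.$$

The matrix of (10)–(11) is totally unimodular, since each column has one entry in (10) and at most one in (11). So a group with $e_i>0$ fractionally assigned jobs has $d_i\ge1$. It also has $d_i\ge2e_i-(e_i+h)$, so that $e_i\le(h+1)d_i$. In total, at most $3K(h+1)$ jobs are fractionally assigned.

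We now drop (12) and (13), and take an integer optimum of the remaining program. The $c^0$-cost never increased. Each constraint (12) is exceeded by at most $6K$ small options. Each constraint (13) is exceeded by at most $3K(h+1)b_q/R'\le\gamma'b_q$. These bounds hold for every enumerated choice with a feasible program, and we keep the result of least $c^0$-cost.

*Combining the blocks.* We run this procedure for every block, every profile and every budget vector whose entries are multiples of $\gamma'B_q/n$ in $[0,(1+\gamma')B_q]$. We then select one result per block, with an admissible sequence of profiles and with budgets summing to at most $(1+\gamma')B_q$, so as to minimize the $c^0$-cost. Each inequality (9) involves at most three consecutive blocks. So the selection is a polynomial-time dynamic program, whose state holds the last two profiles and the accumulated budgets.

At most $n$ blocks are non-empty. Hence rounding up the loads and block costs of $a^*$ gives a valid selection, of $c^0$-cost at most $c^0(a^*)$. The output satisfies (8), and $c^q(a)\le(1+\gamma')^2B_q\le(1+\gamma)B_q$. □

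## 5 Approximation algorithms

We keep the notation of Section 4. We prove guarantees with $O(\varepsilon)$ in place of $\varepsilon$, which suffices after rescaling. Let $p_{\min}$ and $p_{\max}$ be the smallest and largest positive values of the processing times. Let $\mathcal T$ be the set of powers of $\beta$ in $[p_{\min},2nWp_{\max}]$, which has polynomial size. For $t\in\mathcal T$, we attach to level $k$ of job $j$ the variable

$$X_{jk}=\beta^kp_j/t .$$

Every schedule $\sigma^*$ and every output $(a,\sigma)$ of Lemma 4.1 then satisfy

$$tS_{a^{\sigma^*}}\le\beta f(\sigma^*),\qquad f(\sigma)\le(1+11\varepsilon)\,tS_a.\tag{14}$$

The probability that $f(\sigma)>0$ does not depend on $\sigma$. So if $\mathrm{OPT}_\delta=0$, every schedule is optimal for (1), and we disregard this case.

**Evaluating a schedule** For $t\in\mathcal T$, round each term $y_j(\sigma)p_j$ down to a multiple of $\varepsilon t/n$. The probability that the rounded sum exceeds $t$ can be computed exactly, by convolution, in polynomial time. The least $t\in\mathcal T$ for which it is at most $\delta$ satisfies $t/\beta\le\mathrm{VaR}_\delta(\sigma)\le\beta t$. It is therefore enough to produce a polynomial list of schedules that contains a good one.

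**Value-at-risk** One list serves all risk levels.

**Theorem 5.1** *For every fixed $\varepsilon>0$, we can compute in polynomial time a list of schedules with the following property. For every schedule $\sigma^*$ and every $t_0\ge0$, some $\sigma$ in the list satisfies*

$$\Pr\big(f(\sigma)>(1+\varepsilon)t_0\big)\le(1+\varepsilon)\Pr\big(f(\sigma^*)>t_0\big).$$

*In particular, given $\delta$, we can find in polynomial time a schedule $\sigma$ with $\Pr(f(\sigma)>(1+\varepsilon)\mathrm{OPT}_\delta)\le(1+\varepsilon)\delta$.*

**Proof.** For each $t\in\mathcal T$ and each system given by Theorem 3.1, apply Lemma 4.1 with $c^0=0$, and collect the schedules found.

If $t_0\notin[p_{\min},nWp_{\max}]$, then $\Pr(f(\sigma)>t_0)$ is the same for all schedules. Otherwise, take $t\in\mathcal T$ with $\beta t_0\le t\le\beta^2t_0$, and the system that Theorem 3.1 associates with $a^*=a^{\sigma^*}$. By (14), the corresponding output satisfies

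$$\Pr\big(f(\sigma)>(1+11\varepsilon)\beta^3t_0\big)\le\Pr(S_a>\beta)\le\beta\Pr(S_{a^*}>1)\le\beta\Pr(f(\sigma^*)>t_0).$$

For the last statement, take $t_0=\mathrm{OPT}_\delta$ and evaluate the list at level $\beta\delta$. If $\beta\delta\ge1$, any schedule will do. □

**Meeting the risk level exactly** We use the Efron–Stein inequality [5, Section 3.1]. If $Y$ is a bounded function of independent variables $X_1,\dots,X_n$, and $Y_j$ is a function of the variables other than $X_j$, then

$$\operatorname{Var}Y\le\sum_j\mathbb E\big[\operatorname{Var}(Y\mid (X_i)_{i\ne j})\big]\le\sum_j\mathbb E(Y-Y_j)^2 .$$

**Lemma 5.2** *Let $S$ be a sum of independent variables $X_j\in[0,1]$ with $\Pr(S>1)\le1/2$, and let $0<\varepsilon\le1$. Then $(1+\varepsilon/6)\Pr(S>2+\varepsilon)\le\Pr(S>1)$.*

**Proof.** Let $\psi(s)=\min\{1,(s-1)^+/\varepsilon\}$. Each square $(\psi(S)-\psi(S-X_j))^2$ is at most $X_j/\varepsilon$, and it vanishes unless $1<S\le2+\varepsilon$. Hence

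$$\tfrac12\Pr(S>2+\varepsilon)\le\Pr(S\le1)\Pr(S>2+\varepsilon)\le\operatorname{Var}\psi(S)\le\tfrac3\varepsilon\Pr(1<S\le2+\varepsilon).\qquad\square$$

**Theorem 5.3** *For every fixed $\varepsilon>0$, Problem (1) with $\delta\le1/2$ has a polynomial-time $(2+\varepsilon)$-approximation algorithm.*

**Proof.** Let $a^*$ be induced by an optimal schedule. Consider $t\in\mathcal T$ with $\beta\,\mathrm{OPT}_\delta\le t\le\beta^2\mathrm{OPT}_\delta$, so that $\Pr(S_{a^*}>1)\le\delta$. An additional zero budget forbids the options with $\Pr(X_{jk}\le1)=0$, which $a^*$ does not use. Let $X^\circ_{jk}$ be $X_{jk}$ conditioned on $X_{jk}\le1$, or 0 for a forbidden option. Define $S^\circ_a$ accordingly, and let $\alpha(a)=\prod_j\Pr(X_{ja_j}\le1)$. Then

$$\alpha(a^*)\Pr(S^\circ_{a^*}\le1)=\Pr(S_{a^*}\le1)\ge1-\delta .$$

In particular, Lemma 5.2 applies to $S^\circ_{a^*}$.

Apply Theorem 3.1 with accuracy $\varepsilon/6$ to the variables $X^\circ_{jk}/(2+\varepsilon)$. In Lemma 4.1, let $c^0_{jk}$ approximate $-\ln\Pr(X_{jk}\le1)$ within $1/(4nD)$ on the allowed options, where $D$ is the product of the denominators of the input probabilities. For the system associated with $a^*$, the output satisfies $\alpha(a)\ge\alpha(a^*)-1/(2D)$. Both $\alpha(a)$ and $\alpha(a^*)$ are multiples of $1/D$, so $\alpha(a)\ge\alpha(a^*)$. Moreover, with $z=(2+\varepsilon)(1+\varepsilon/6)$,

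$$\Pr(S^\circ_a>z)\le(1+\varepsilon/6)\Pr(S^\circ_{a^*}>2+\varepsilon)\le\Pr(S^\circ_{a^*}>1).$$

Therefore $\Pr(S_a\le z)\ge\alpha(a)\Pr(S_a^\circ\le z)\ge1-\delta$. By (14), $\mathrm{VaR}_\delta(\sigma)\le(2+O(\varepsilon))\mathrm{OPT}_\delta$. □

**Continuous distributions** Call a distribution on $[0,\infty)$ *$\nu$-regular* if its distribution function $P$ is absolutely continuous and

$$sP'(s)\ge\nu P(s)(1-P(s))\qquad\text{for almost all }s>0.\tag{15}$$

Distributions with a non-decreasing failure rate, including all log-concave densities, are 1-regular, since $sP'/(1-P)\ge-\ln(1-P)\ge P$. Weibull, Pareto and lognormal distributions are $\nu$-regular for some $\nu>0$ that depends only on their shape parameter.

Condition (15) says that $\ln\frac P{1-P}$ grows at least as fast as $\nu\ln s$ while $0<P<1$. Hence rounding a $\nu$-regular $p_j$ up to powers of $\beta$ and cutting off both tails gives a variable $p'_j$ with $O(\frac1{\nu\varepsilon}\log\frac n{\varepsilon\delta})$ values such that

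$$\Pr(p_j\le p'_j\le\beta p_j)\ge1-\varepsilon\delta/n.\tag{16}$$

**Theorem 5.4** *Fix $\nu\in(0,1]$, and let $\delta\le1/2$. Suppose that the $p_j$ are independent and $\nu$-regular, and that finitely supported rational discretizations satisfying (16) are given. For fixed $\varepsilon$, we can find in polynomial time a schedule with $\mathrm{VaR}_\delta(\sigma)\le(1+O(\varepsilon))\mathrm{OPT}_\delta$, where the hidden constant depends only on $\nu$.*

**Proof.** We first show that $f(\sigma)$ is $\nu$-regular for every $\sigma$. Let $P$ and $P_j$ be the distribution functions of $f(\sigma)$ and $Y_j=y_j(\sigma)p_j$. Condition (15) is invariant under scaling, so it holds for $P_j$. The measure $\mathbb E[f(\sigma);f(\sigma)\in ds]$ is the sum of the measures $\mathbb E[Y_j;f(\sigma)\in ds]$. Comparing their densities and writing $s_j=s-\sum_{i\ne j}Y_i$, we get, for almost all $s$,

$$sP'(s)=\sum_j\mathbb E\big[s_jP_j'(s_j)\big]\ge\nu\sum_j\mathbb E\big[P_j(s_j)(1-P_j(s_j))\big]\ge\nu P(s)(1-P(s)).$$

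The last step is the Efron–Stein inequality for the indicator of $f(\sigma)\le s$.

Since $\delta\le1/2$, an optimal schedule $\sigma^*$ therefore satisfies

$$t_0:=\mathrm{VaR}_{(1-4\varepsilon)\delta}(\sigma^*)\le\Big(\frac{1+4\varepsilon}{1-4\varepsilon}\Big)^{1/\nu}\mathrm{OPT}_\delta .$$

By (16), its cost under $p'$ exceeds $\beta t_0$ with probability at most $(1-3\varepsilon)\delta$. Theorem 5.1, applied to $p'$ at this level, gives a schedule whose cost under $p'$ exceeds $\beta^2t_0$ with probability at most $(1-2\varepsilon)\delta$. By (16) again, its true cost exceeds $\beta^2t_0$ with probability at most $\delta$. □

**Conditional value-at-risk** For a random cost $Y$, let $\mathrm{CVaR}_\delta(Y)=\min_z\{z+\mathbb E(Y-z)^+/\delta\}$. The minimum is attained at the value-at-risk of $Y$.

**Theorem 5.5** *For $\delta\le1/2$, minimizing $\mathrm{CVaR}_\delta(f(\sigma))$ has a polynomial-time approximation scheme.*

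**Proof.** If $\Pr(f(\sigma)>0)\le\delta$, the objective equals $\mathbb Ef(\sigma)/\delta$, and Smith's rule for the mean processing times is optimal. Otherwise, let $\sigma^*$ be optimal and $a^*=a^{\sigma^*}$. Let $t\in\mathcal T$ be the value-at-risk of $\sum_j\beta^{a^*_j}p_j$, rounded up to a power of $\beta$. Then

$$\Pr(S_{a^*}>1)\le\delta,\qquad t\big(1+\mathbb E(S_{a^*}-1)^+/\delta\big)\le\beta^2\,\mathrm{CVaR}_\delta(f(\sigma^*)).\tag{17}$$

Let $X'_{jk}=\min(X_{jk},1)$, define $S'_a$ accordingly, and let $c^0_{jk}=\mathbb E(X_{jk}-1)^+$. For every $a$ and $z\ge1$, we have $\mathbb E(S_a-z)^+\le c^0(a)+\mathbb E(S'_a-z)^+$, with equality at $z=1$.

Let $L$ be an integer with $8\cdot0.55^{L-1}\le\varepsilon$. Apply Theorem 3.1 to the variables $X'_{jk}/z$ for each $z\in\{1,1+\varepsilon,\dots,3L\}$. Pass every combination of one system per $z$ to Lemma 4.1. Some output has $c^0(a)\le c^0(a^*)$ and $\Pr(S'_a>\beta z)\le\beta\Pr(S'_{a^*}>z)$ for all these $z$. Comparing the integrals with Riemann sums gives

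$$\int_{\beta^2}^{3L}\Pr(S'_a>z)\,dz\le\beta^2\,\mathbb E(S'_{a^*}-1)^+ .$$

For $z\ge0$, the first partial sum of $S'_a$ that exceeds $z$ is at most $z+1$. As in [11], this gives $\Pr(S'_a>z+3)\le\Pr(S'_a>z)\Pr(S'_a>2)$. Hence $\Pr(S'_a>3i)\le(\beta\delta)^i$ for all integers $i\ge0$. Since $\beta\delta\le0.55$, the integral beyond $3L$ is at most $\varepsilon\delta$. Taking $z=\beta^2$ in the definition, we get

$$\mathrm{CVaR}_\delta(S_a)\le\beta^2+\frac{c^0(a)+\mathbb E(S'_a-\beta^2)^+}\delta\le\beta^2\Big(1+\frac{\mathbb E(S_{a^*}-1)^+}\delta\Big)+\varepsilon .$$

By (14) and (17), the corresponding schedule is $(1+O(\varepsilon))$-optimal.

To select a schedule, round each $X'_{jk}$ down to a multiple of $\varepsilon/n$ and compute the middle expression above by convolution. Rounding does not increase this expression, and the result plus $\varepsilon$ still bounds $\mathrm{CVaR}_\delta(S_a)$ from above. We return the output for which $t$ times this bound is smallest. □

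## 6 Paths, trees and knapsacks

**Theorem 6.1** *Fix $\varepsilon>0$. Let the edge costs or item sizes below be independent, non-negative and finitely supported.*

*(i) For $s$–$t$ paths and for spanning trees, we can find in polynomial time a solution whose cost exceeds $(1+\varepsilon)\mathrm{OPT}_\delta$ with probability at most $(1+\varepsilon)\delta$.*

*(ii) For both problems and $\delta\le1/2$, the value-at-risk can be approximated within $2+\varepsilon$ in polynomial time. For every fixed rational $\delta\in(0,1)$, any ratio below 2 is $\mathcal{NP}$-hard.*

*(iii) Given items with profits, we can find in polynomial time a set whose size exceeds $1+\varepsilon$ with probability at most $(1+\varepsilon)\delta$. Its profit is at least that of every set whose size exceeds 1 with probability at most $\delta$.*

**Proof.** Each edge or item has two options: taken, with its scaled random variable, or not taken, with the variable 0. In Theorem 3.1, the second option has zero cost. So we only need a substitute for Lemma 4.1. It must find a solution that $\gamma$-satisfies $K$ linear budgets and has a $c^0$-cost, or a profit, at least as good as that of every solution satisfying them.

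For spanning trees, this is the multi-budget algorithm of Grandoni et al. [10], which is polynomial for fixed $K$ and $\gamma$. For paths and knapsacks with $m$ elements, discard the elements that exceed a budget. Round each cost $c^q$ with $B_q>0$ down to a multiple of $\gamma B_q/m$, and use dynamic programming over the rounded totals. A walk can be shortened to a path at no extra cost.

The proofs of Theorems 5.1 and 5.3 now give (i) and the algorithm in (ii). To cover the case $\mathrm{OPT}_\delta=0$, we also try the threshold $p_{\min}/4$: a value-at-risk below $p_{\min}$ is zero, which can be tested directly. For (iii), we use the threshold 1, test each candidate by rounding and convolution, and return the most profitable one that passes.

For the hardness, take the data of Theorem 2.1 and a chain of $m$ pairs of parallel edges, followed by one extra edge. The end-to-end paths of this graph are exactly its spanning trees. In pair $i$, the light edge costs 1 with probability $\kappa s_i$, and the heavy edge costs 2 with probability $\kappa^2r_i$. The extra edge costs 2 with the activation probability of the extra job. All costs are otherwise 0. Let $I$ be the set of pairs whose light edge is chosen. The estimates in the proof of Theorem 2.1 show that the value-at-risk is at most 1 if $I$ solves Partition, and at least 2 otherwise. □

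Two limitations remain. The degree of the polynomial running times grows quickly with $1/\varepsilon$, so these algorithms are not practical substitutes for the formulations of [1]. Also, for a single machine with the level $\delta\le1/2$ met exactly, we have only located the best ratio between $3/2$ and 2.
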